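\documentclass[11pt]{article}

\usepackage{fullpage,times,url,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\skw}{\operatorname{skew}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

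\title{Polynomial Convergence Time of Gradient Descent\\ for Multi-Dimensional
Deep Linear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider gradient descent on $\frac12\norm{W_k\cdots W_1-Y}_F^2$, where the
$W_j$ are $d\times d$ matrices initialized at independent small Gaussian
perturbations of the identity. For $d=1$ and $Y<0$ it is known to need time
exponential in the depth $k$, and experiments have suggested the same for
$Y=-I$ in higher dimension. We prove two positive results for targets with
positive determinant. First, plain gradient descent learns every rotation $Y$,
including $-I$ in every even dimension, in a number of iterations polynomial in
$d$ and $k$. Our bound is nearly tight for $-I$. Second, \emph{every} target
with positive determinant is learned in a number of iterations polynomial in
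$k$, if the initial perturbation is repeated a number of times that depends
only on $d$. For a suitable variance, both bounds are independent of the depth.
The results need no extra width, small initial loss, balanced initialization or
regularization.
\end{abstract}

\section{Introduction}

Deep linear networks are the simplest model in which one can ask how depth
affects the running time of gradient descent. With whitened data and square
layers, training such a network means solving
\begin{equation}\label{eq:obj}
\min_{W_1,\ldots,W_k\in\reals^{d\times d}}F(W_1,\ldots,W_k):=
\frac12\norm{W_k\cdots W_1-Y}_F^2~.
\end{equation}
Residual networks motivate starting each layer near the identity.
\citet{hardt} showed that when $\det Y>0$ and $k$ is large, \eqref{eq:obj} has
a solution with all layers near the identity, and that this region contains no
suboptimal critical point. This does not tell us whether gradient descent finds
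a solution quickly. \citet{bartlett} proved that it does, starting exactly at
the identity, when $Y$ is positive definite or close to $I$. They also proved
that it fails for symmetric targets with negative eigenvalues, even when the
determinant is positive, as for the rotation
$\mathrm{diag}(-1,-1,1,\ldots,1)$.

\citet{shamir} asked whether a small random perturbation of the identity
restores polynomial-time convergence. He showed that for $d=1$ it does not, as
$\exp(\Omega(k))$ iterations are needed.For $d>1$ he left the question open. His experiments with $Y=-I$ and $d=25$
suggested exponential time when the perturbation has variance $1/(dk)^2$, but
not when it has variance $1/(dk)$. He noted that existing analyses could not
tell $d=1$ from $d>1$, or one variance from the other.

Later guarantees that scale well with the depth apply when the iterates stay
away from the saddle points. They assume wide hidden layers
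\citep{duhu,hu,zou}, a last layer initialized at zero \citep{wu}, a small
initial loss \citep{aroraconv,marion}, or an a priori bound on the trajectory
\citep{zhang}. The closest global result is due to \citet{luo}. It covers
targets with equal singular values and small random initialization, but only at
depth four, and with a balancing regularizer. General results on perturbed
gradient descent \citep{ge,jin} do not settle the question either. They find
approximate second-order stationary points, and such points of \eqref{eq:obj}
can be far from optimal \citep{kawaguchi}.

In this paper, we follow the iterates through the flat regions around these
saddle points, and prove the following for independent Gaussian perturbations
of the identity.
\begin{itemize}
\item Plain gradient descent learns every rotation in time polynomial in $d$
and $k$ (\thmref{thm:rot}). In particular, for $Y=-I$ and variance $1/(dk)^2$,
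the convergence time is polynomial whenever $d$ is even. For this target we also
prove a nearly matching lower bound, which determines how the time depends on
the variance.
\item If the same small perturbation is applied again at a bounded number of
predetermined iterations, then every $Y$ with $\det Y>0$ is learned in time
polynomial in $k$ (\thmref{thm:all}). No target with $\det Y<0$ is learned
within that time. Thus the invertible targets that this algorithm learns in that
time are exactly those that a near-identity network can represent.
\end{itemize}

The proofs start from the conservation law and the end-to-end dynamics of
balanced networks \citep{aroraopt,duhulee,aroraimp}, whose infinite-depth limit
was studied by \citet{cohen}. The main difficulty is that an independent
perturbation unbalances the layers by as much as it breaks the symmetry. Hence
the error of the balanced approximation is as large as the signal which drives
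the escape. We show that this error is essentially a commutator, whose
first-order effect vanishes in the directions along which the iterates escape.

\section{Preliminaries}

\textbf{Notation.} For matrices, $\norm{\cdot}$ and $\inner{\cdot,\cdot}$ are
the Frobenius norm and inner product, and $\norm{\cdot}_2$ is the spectral norm.
We write $\sym Z=(Z+Z^\top)/2$, $\skw Z=(Z-Z^\top)/2$, $[A,Z]=AZ-ZA$, and
$A\circ Z$ for the entrywise product. We let $W_{j:i}=W_j\cdots W_i$, with empty
products equal to $I$, and $W=W_{k:1}$. A rotation is an orthogonal matrix with
determinant $1$.

\textbf{Gradient Descent.} An iteration with step size $\eta$ replaces each
$W_j$ by $W_j+\eta\Gamma_j$, where
\[
\Gamma_j~:=~-\nabla_{W_j}F~=~W_{k:j+1}^\top(Y-W)W_{j-1:1}^\top~.
\]
Since all $k$ layers move at once, we let each iteration last $\eta k$ units of
\emph{time}.

\textbf{Random Initialization.} A \emph{perturbation of scale $s$} adds an
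independent $\mathcal{N}(0,s^2/k)$ variable to every entry of every layer.

\begin{assumption}\label{assump}
The initial point is obtained from $W_1=\cdots=W_k=I$ by a perturbation of scale
$s\in(0,1)$. The depth and step size satisfy $k\geq s^{-3/2}$ and
$\eta\leq s^{3/2}/k$.
\end{assumption}

For large $k$, this allows any fixed $s$. It also allows variance $1/(dk)^2$,
which corresponds to $s=1/(d\sqrt{k})$, once $k\geq d^6$.

\section{Polynomial Convergence Time for Gradient Descent}\label{sec:main}

\subsection{Rotations}

We begin with plain gradient descent, where the initialization is the only
source of randomness.

\begin{theorem}\label{thm:rot}
There is a universal constant $C$ with the following property. Let $d\geq2$, let
$Y$ be a $d\times d$ rotation, and let $\delta\in(0,\frac12]$. Suppose that
Assumption \ref{assump} holds with $s\leq(\delta/d)^C$, and put
$\Lambda=d\log(1/s)/\delta$. Then with probability at least $1-\delta$:
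\begin{enumerate}
\item For every $\epsilon\in(0,1)$, we have $F\leq\epsilon$ from iteration
$\frac{1}{\eta k}\left(\frac{\Lambda^C}{s}+4\log\frac1\epsilon\right)$ onward.
\item If $Y=-I$, then $F\geq d/2$ during the first
$\frac{1}{\eta k}\cdot\frac{1}{\Lambda^Cs}$ iterations.
\end{enumerate}
\end{theorem}

Take $\eta=s^{3/2}/k$. For fixed $s$, the number of iterations does not depend
on $k$. For variance $1/(dk)^2$ and $k\geq\mathrm{poly}(d/\delta)$, it is at most
$k^{5/4}\,\mathrm{poly}(d,\log k,1/\delta)\log(2/\epsilon)$.

For intuition, suppose that the network is balanced and very deep, and that
$Y^\top W$ is a normal matrix. Then each of its eigenvalues follows
$\dot z=|z|^2(1-z)$, so it moves toward $1$ along a straight line in the complex
plane. An eigenvalue that starts at $-1$ runs into the origin, which is what
happens for $d=1$. One that starts at a small angle $\varphi$ from $-1$ misses
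the origin by about $\varphi/2$, and passes it in time about $2\pi/\varphi$.
A rotation has $-1$ as an eigenvalue an even number of times. The perturbation
splits these eigenvalues into conjugate pairs, with $\varphi$ of order $s$.

\subsection{General Targets}

We now allow any target with positive determinant. Let $J=7\cdot2^d$, and let
$t_n$ be $s^{-n}$ rounded down to a multiple of $\eta k$. By \emph{re-perturbed
gradient descent} we mean gradient descent in which a fresh perturbation of
scale $s$ is applied at each of the times $t_1,\ldots,t_J$. This schedule does
not depend on the trajectory.

\begin{theorem}\label{thm:all}
For every $Y$ with $\det Y>0$, there are $s_0,c>0$ depending only on $Y$ with the
following property. Under Assumption \ref{assump} with $s\leq s_0$, with
probability at least $1-s^c$, for every $\epsilon\in(0,1)$, re-perturbed gradient
descent satisfies $F\leq\epsilon$ from iteration
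\[
\frac{1}{\eta k}\left(s^{-J}+\frac{4}{\sigma_{\min}(Y)^2}\log\frac1\epsilon\right)
\]
onward.
\end{theorem}

With $\eta=s^{3/2}/k$, this is again independent of $k$ for fixed $s$, and
polynomial in $k$ for variance $1/(dk)^2$.

The proof shows that all long plateaus of the loss have the same shape. Some
singular values of $Y$ have been learned, and the other $r$ singular values of
$W$ decay like $1/t$, in directions that point exactly against the target. The
sign of the determinant forces $r$ to be even, so $r\geq2$. A rotation in the
plane of two such directions is then unstable. Its angle grows only linearly in
$t$, but this is enough for polynomial time.

\section{Negative Determinants and Remaining Cases}

The condition on the determinant cannot be dropped from either theorem.
\lemref{lem:dyn}(a) below does not use it, and shows that with high probability
all layers stay close to $I$ up to time $s^{-3/2}$ in the setting of
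\thmref{thm:rot}, and up to time $t_J$ in that of \thmref{thm:all}. Hence
$\det W>0$ throughout. If $\det Y<0$, the segment from $W$ to $Y$ then contains
a singular matrix, so $F\geq\sigma_{\min}(Y)^2/2$.

For $Y=-I$, the behavior therefore depends on the parity of $d$. The experiments
of \citet{shamir} used an odd dimension, although their depths are too small for
our theorems to apply. In a fixed even dimension, \thmref{thm:rot} shows that
the convergence time is bounded for variance $s^2/k$ with $s$ a small constant.
For variance $1/(dk)^2$, it is of order $\sqrt k$ up to logarithmic factors.

Three questions remain open. First, we do not prove that the repeated
perturbations in \thmref{thm:all} can be omitted. Second, the exponent in that
theorem depends on $d$, and we do not know if it has to. Third, both theorems
need $s$ to be small, so they reach variance $1/(dk)$ only up to a factor that is
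independent of $k$.

\section{Proofs}\label{sec:proofs}

\subsection{The Dynamics of the Product}

This subsection serves both theorems, and does not use the sign of $\det Y$. For
\thmref{thm:rot}, $Y$ is orthogonal, $\Lambda$ is as in the statement, $J=0$ and
$T=s^{-3/2}$. For \thmref{thm:all}, $Y$ is invertible, $\Lambda=\log(1/s)$ and
$T=t_J$, and $s$ is so small that $\Lambda$ exceeds every constant depending on
$Y$ that we meet. In both cases, $\tO(x)$ denotes a quantity of norm at most
$\Lambda^Cx$ for a universal $C$. Our assumptions make $s$ smaller than any power
of $1/\Lambda$ that we need.

We interpolate the iterates linearly in time, and write
\[
W_j(t)~=~I+N_j(t)+\theta_j(t)/k~,
\]
where $N_j(t)$ is the sum of the perturbations of layer $j$ so far. Thus
$\theta_j$ is continuous, $\theta_j(0)=0$, and $\dot\theta_j$ is the value of
$\Gamma_j$ at the start of the current iteration. Let
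$M_j=(I+N_j)\cdots(I+N_1)$.

\begin{lemma}\label{lem:noise}
With probability at least $1-s$, for all $j$ and at all times,
\[
N_j=\tO(s^{3/2})~,\qquad M_j=I+\tO(s)~,\qquad
M_j=I+\sum_{i\leq j}N_i+\tO(s^2)~.
\]
\end{lemma}
\begin{proof}
It suffices to consider $J+1$ times. The Gaussian tail bound gives
$N_j=\tO(sk^{-1/3})$ for all $j$, and $k^{-1/3}\leq\sqrt s$. Next,
\[
M_j-I=\sum_{i\leq j}N_iM_{i-1}~,\qquad
M_j-I-\sum_{i\leq j}N_i=\sum_{i\leq j}N_i(M_{i-1}-I)
\]
are martingales in $j$ with conditionally Gaussian increments. Stop the first
when $\norm{M_j-I}>1$, so that each entry has total conditional variance
$\tO(s^2)$. A scalar martingale of this kind with total variance at most $v$
exceeds $\Lambda\sqrt v$ in absolute value with probability at most
$2e^{-\Lambda^2/2}$. This gives the second bound. Stopping the second martingale
when that bound fails gives the third. A union bound completes the proof.
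\end{proof}

Let $W=QP$ be the polar decomposition, and define
\[
H=\log P~,\quad B=Q^\top Y~,\quad R=B-P~,\quad K=\skw R~,\quad
G_a=P^{1-a}RP^a\quad(0\leq a\leq1)~.
\]
We measure the size of the gradient by
\[
g~:=~\norm{PR}+\norm{RP}~=~\norm{W^\top(Y-W)}+\norm{(Y-W)W^\top}~.
\]
Note that $\norm{G_a}\leq g$. Unless stated otherwise, indices $p,q$ refer to an
orthonormal eigenbasis of $P$, with eigenvalues $\sigma_p=e^{\lambda_p}$. Let
\[
m_{pq}~=~\int_0^1\sigma_p^{1-a}\sigma_q^a\,da~=~
\frac{\sigma_p-\sigma_q}{\lambda_p-\lambda_q}
\]
be the logarithmic mean. For a variation $\dot W$, put $Z=Q^\top\dot W$ and
$\Omega=Q^\top\dot Q$. Since $Z=\Omega P+\dot P$ and $\dot P=m\circ\dot H$, we
have
\begin{equation}\label{eq:polar}
\Omega_{pq}=\frac{Z_{pq}-Z_{qp}}{\sigma_p+\sigma_q}~,\qquad
\dot H_{pq}=\frac{\sigma_pZ_{pq}+\sigma_qZ_{qp}}{(\sigma_p+\sigma_q)m_{pq}}~,
\qquad\dot B=-\Omega B~.
\end{equation}
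In particular,
\begin{equation}\label{eq:entry}
Z=\int_0^1P^{1-a}V_aP^a\,da\quad\Longrightarrow\quad
|\Omega_{pq}|,|\dot H_{pq}|\leq\sup_a|(V_a)_{pq}|+\sup_a|(V_a)_{qp}|~.
\end{equation}

Let $\Ccal$ be the set of matrices $\Pi_*Y$, where $\Pi_*$ is an orthogonal
projection commuting with $YY^\top$. Let $\Vcal$ be the set of values of the loss
on $\Ccal$. Then $0\in\Vcal$ and $|\Vcal|\leq2^d$. For orthogonal $Y$ we have
$|\Vcal|=d+1$.

\begin{lemma}\label{lem:crit}
For $\norm{W}_2\leq b$, both $\dist(W,\Ccal)$ and $\dist(F,\Vcal)$ are
$\Ocal(g)$. The constant depends on $Y$ and $b$, and is polynomial in $d$ and $b$
when $Y$ is orthogonal.
\end{lemma}
\begin{proof}
Let $L=WY^{-1}$. By the definition of $g$,
\[
L^\top=L^\top L+\Ocal(g)~,\qquad YY^\top L^\top=LYY^\top L^\top+\Ocal(g)~.
\]
By the first relation, $L$ is symmetric and idempotent up to $\Ocal(g)$. By the
second, it commutes with $YY^\top$ up to $\Ocal(g)$. Project $L$ onto the linear
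space of symmetric matrices commuting with $YY^\top$, and round the eigenvalues
to $\{0,1\}$. Both operations move it by $\Ocal(g)$.
\end{proof}

\begin{lemma}\label{lem:dyn}
On the event of \lemref{lem:noise}, the following hold for $t\leq T$.
\begin{enumerate}
\item[(a)] $W_j=I+\tO(s^{3/2})$. Moreover, there are orthogonal matrices $O_j$,
depending only on $\theta_1,\ldots,\theta_k$, such that
\[
W_{j:1}=(O_j+\tO(s))P^{j/k}~,\qquad Q=O_k+\tO(s)~,\qquad
H=\sym\theta_1+\tO(s)~.
\]
In particular, a perturbation changes $Q$, $H$, $W$ and $F$ by $\tO(s)$.
\item[(b)] Between perturbations, there are matrices $D_a=\tO(s)$ such that
\begin{equation}\label{eq:comm}
Q^\top\dot W=\int_0^1P^{1-a}(G_a+E_a)P^a\,da~,\qquad
E_a=[G_a,D_a]+\tO(s^{3/2})g~.
\end{equation}
Consequently,
\begin{equation}\label{eq:ode}
\Omega=m\circ K+\tO(s)g~,\qquad\dot H=\sym(PR)+\tO(s)g~,\qquad
\dot\lambda_p=\sigma_pR_{pp}+\tO(s)g~.
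\end{equation}
\item[(c)] Between perturbations, $\dot F\leq-g^2/\Lambda^3$ and
$\dot F\leq-\sigma_{\min}(W)^2F$. With $b=\norm{I-Y}+1$,
\[
\norm{R}\leq b~,\qquad\sigma_{\min}(W)\geq\frac{1}{2+2bt}~,\qquad
\int_0^Tg\,dt=\tO(1)~.
\]
The total time during which $\dist(F,\Vcal)\geq s$ is $\tO(1/s)$.
\item[(d)] If $F(t)\leq\sigma_{\min}(Y)^2/8$ and there are no later
perturbations, then for all $u\geq0$ we have
$F(t+u)\leq F(t)\exp(-\sigma_{\min}(Y)^2u/4)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\gamma=\max_j\norm{\dot\theta_j}$. We argue by continuity. Suppose that up to
the present time, $\int\gamma\leq\Lambda^{C_0}$ and all products $W_{j:i}$ have
spectral norm at most $\Lambda^2$. We derive the claims, and then improve both
bounds. Under these hypotheses $\theta_j=\tO(1)$, which gives the first claim in
(a). Also, since an iteration lasts at most $s^{3/2}$, we have
$\dot\theta_j=\Gamma_j+\tO(s^{3/2})\gamma$.

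\emph{Step 1: The conservation law.} Define
\[
\hat W_j=M_j^{-1}W_jM_{j-1}=I+\frac{\theta_j+\tO(s)}{k}~,\qquad
\hat\Gamma_j=M_j^\top\Gamma_jM_{j-1}^{-\top}=\dot\theta_j+\tO(s)\gamma~.
\]
The identity $W_{j+1}^\top\Gamma_{j+1}=\Gamma_jW_j^\top$ implies
$\hat W_{j+1}^\top\hat\Gamma_{j+1}=\hat\Gamma_j\hat W_j^\top$. Summing over the
layers gives
\[
\dot\theta_j-\dot\theta_1~=~\frac1k\sum_{i<j}\left(\dot\theta_i\theta_i^\top-
\theta_{i+1}^\top\dot\theta_{i+1}\right)+\tO(s)\gamma~.
\]
Add the transpose and integrate over time. With $S_j=\sym\theta_j$ and
$A_j=\skw\theta_j$, we get $S_j=\hat S_j+\tO(s)$, where
$\hat S_j:=S_1+\frac1k\sum_{i<j}[A_i,S_i]$. Hence
$\hat S_{j+1}=e^{A_j/k}\hat S_je^{-A_j/k}+\tO(s/k)$. Let
$O_j=e^{A_j/k}\cdots e^{A_1/k}$. It follows that
$S_j=O_{j-1}S_1O_{j-1}^\top+\tO(s)$, and therefore
\begin{equation}\label{eq:layers}
O_j^\top\hat W_jO_{j-1}~=~e^{S_1/k}+\tO(s/k)~.
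\end{equation}

\emph{Step 2: Partial products.} Let $Z_j=O_j^\top M_j^{-1}W_{j:1}P^{-j/k}$ and
$l=\lfloor k\Lambda^{-C_0-1}\rfloor$. Since $l\norm{S_1}\leq k$,
\eqref{eq:layers} gives
\begin{equation}\label{eq:blocks}
Z_{j+i}~=~(I+\tO(s))\,e^{iS_1/k}Z_je^{-iH/k}\qquad\text{for }|i|\leq l~.
\end{equation}
By Hadamard's three-lines theorem, $a\mapsto\log\norm{e^{aS_1}Z_je^{-aH}}_2$ is
convex. So $f(j)=\log\norm{Z_j}_2$ satisfies the convexity inequality up to an
error $\beta=\tO(s)$, for any three indices whose consecutive gaps are at most
$l$. Also, $f(0)=0$ and $f(k)=\tO(s)$.

Let $j$ maximize $\bar f(j)=f(j)+2\beta(j/l)^2$. The triple $j-l,j,j+l$ rules out
$l\leq j\leq k-l$. If $j<l$, the triple $0,j,j+l$ gives
$\bar f(j)\leq\bar f(0)+2\beta$, and the other end is symmetric. Thus
$f\leq\tO(s)$. The same argument applies to $\log\norm{Z_j^{-1}}_2$, so
$Z_j^\top Z_j=I+\tO(s)$.

Now \eqref{eq:blocks} with $j=0$ and $i=l$ gives $e^{2lH/k}=e^{2lS_1/k}+\tO(s)$,
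so $H=S_1+\tO(s)$. For general $j$ and $0\leq i\leq l$, it then gives
$Z_j^\top e^{2iH/k}Z_j=e^{2iH/k}+\tO(s)$. Hence $Z_j$ commutes with $e^{iH/k}$ up
to $\tO(s)$, and $Z_{j+i}=Z_j+\tO(s)$. Since $Z_0=I$ and $k/l=\tO(1)$, we conclude
that $Z_j=I+\tO(s)$. This proves (a). It also shows that all products $W_{j:i}$
have spectral norm at most $2\max\{1,\norm{W}_2\}$.

\emph{Step 3: The equations of motion.} For $a\in(0,1]$, let $j=\lceil ak\rceil$
and $T_a=W_{j:1}P^{-a}=O_j+\tO(s)$. Then $W_{k:j+1}=QP^{1-a}T_a^{-1}$ and
$W_{j-1:1}=W_j^{-1}T_aP^a$. For any variation of the layers, we therefore have
\begin{equation}\label{eq:var}
Q^\top\dot W~=~\int_0^1P^{1-a}\left(T_a^{-1}(k\dot W_j)W_j^{-1}T_a\right)P^a\,da~.
\end{equation}
Moreover, $\Gamma_j=T_a^{-\top}G_aT_a^\top W_j^{-\top}$. Thus $\gamma\leq2g$, and
considering $j=1$ and $j=k$ gives $g\leq3\gamma$. Put $D_a=T_a^\top T_a-I$. Along
the trajectory, the inner matrix in \eqref{eq:var} equals
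$(I+D_a)^{-1}G_a(I+D_a)+\tO(s^{3/2})g$, which is \eqref{eq:comm}. Since
$\int_0^1\sigma_p^{2-2a}\sigma_q^{2a}da=m_{pq}(\sigma_p+\sigma_q)/2$,
\eqref{eq:ode} follows from \eqref{eq:polar} and \eqref{eq:entry}. (The
trajectory is piecewise analytic, so eigenvalues and eigenvectors can be
differentiated.)

\emph{Step 4: Closing the argument.} By \eqref{eq:comm},
$\dot F=-\int_0^1\inner{G_a,G_a+E_a}da$. Using $(1-e^{-x})/x\geq1/(1+x)$
entrywise,
\[
\int_0^1\norm{G_a}^2da~\geq~\max\left\{\frac{g^2}{4(1+4\norm{H}_2)}~,~
2\sigma_{\min}(W)^2F\right\}~.
\]
As $H=\tO(1)$, we get $\dot F\leq-\frac12\int_0^1\norm{G_a}^2da$. In particular
$\norm{R}\leq b$, which improves the bound on the partial products. By
\eqref{eq:ode}, $x=1/\sigma_{\min}(W)$ satisfies $\dot x\leq b+\tO(s)gx$, so
$x\leq2+2bt$. Hence $\norm{H}_2\leq\Lambda^2$ and $\dot F\leq-g^2/\Lambda^3$.

By \lemref{lem:crit}, $\dist(F,\Vcal)\leq\Lambda^Cg$, with $C$ independent of
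$C_0$. Times with $g<1/T$ contribute at most $1$ to $\int g$. At the other times,
we change variables from $t$ to $F$ on each interval between perturbations. This
gives
\[
\int g\,dt~\leq~1+(J+1)\Lambda^{C+3}\int_0^{b^2}
\frac{dv}{\max\{\dist(v,\Vcal),1/T\}}~\leq~\Lambda^{C'}~,
\]
with $C'$ independent of $C_0$. Taking $C_0=C'+2$ closes the continuity argument.
The same change of variables bounds the time with $\dist(F,\Vcal)\geq s$ by
$\tO(1)\int_s^\infty x^{-2}dx$.

Finally, in case (d) we have $\sigma_{\min}(W)\geq\sigma_{\min}(Y)/2$ as long as
$F$ decreases. So $F$ decays at the stated rate, and $\int\gamma$ grows by at
most a further power of $\Lambda$ that is independent of $C_0$. After enlarging
$C_0$, the continuity argument extends to all later times.
\end{proof}

\subsection{Proof of \thmref{thm:rot}}

We work on the event of \lemref{lem:noise}. Let $U=Y^\top Q$, so that
$R=U^\top-P$ and $K=\skw(U^\top)$. Let $\varphi(t)$ be the angular distance from
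$-1$ to the spectrum of $U(t)$. We first bound it at initialization.

\begin{lemma}\label{lem:init}
Outside an event of probability $\delta/2$, we have $\varphi(0)\geq s/\Lambda^3$.
\end{lemma}
\begin{proof}
Let $A=\frac12\skw\sum_jN_j$. In any fixed orthonormal basis, its entries above
the diagonal are independent $\mathcal{N}(0,s^2/8)$ variables. By
\lemref{lem:noise}, $Q(0)=(I+A)(I-A)^{-1}+\tO(s^2)$. Hence
\[
I+U(0)=L(I-A)^{-1}+\tO(s^2)~,\qquad L:=(I+Y^\top)-(I-Y^\top)A~.
\]
Let $\Ecal$ be the orthogonal complement of the fixed space of $Y$. Its dimension
is even, because $\det Y=1$. The matrix $L$ is block triangular. Its block on the
fixed space is $2I$, and its off-diagonal block is $\tO(s)$. Its block on $\Ecal$
is $(I-Y^\top)Z$, where $Z=Z_0-A_\Ecal$, $A_\Ecal$ is the compression of $A$ to
$\Ecal$, and $Z_0=(I-Y^\top)^{-1}(I+Y^\top)$ is skew-symmetric. Since
$(I-Y^\top)^{-1}=(I+Z_0)/2$ on $\Ecal$, the inverse of this block is
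$\frac12(I+Z^{-1}(I+A_\Ecal))$.

Fix an orthonormal basis of $\Ecal$. The Pfaffian of $Z$ is an affine function of
each entry $Z_{pq}$ with $p<q$, and $(Z^{-1})_{pq}$ is, up to sign, its slope
divided by its value. So $|(Z^{-1})_{pq}|$ is either $0$ or $1/|A_{pq}+z|$, with
$z$ independent of $A_{pq}$. It therefore exceeds $x$ with probability at most
$3/(sx)$. By a union bound, $\norm{Z^{-1}}\leq3d^3/(s\delta)$ with probability at
least $1-\delta/2$. Then the smallest singular value of $I+U(0)$ is at least a
constant times $s\delta/d^3$, and the lemma follows.
\end{proof}

The next lemma says that $Y^\top W$ remains nearly normal. It is the main place
where we use the orthogonality of $Y$.

\begin{lemma}\label{lem:normal}
For all $t\leq T$, we have $[U,H]=\tO(s)$.
\end{lemma}
\begin{proof}
Let $\bar H=UHU^\top$. Entrywise, $\sym(PR)+[m\circ K,H]=\sym(RP)$. So by
\eqref{eq:ode}, up to errors $\tO(s)g$,
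\[
\frac{d}{dt}H=\sym(PU^\top)-e^{2H}~,\qquad
\frac{d}{dt}\bar H=\sym(PU^\top)-e^{2\bar H}~.
\]
By convexity of $\tr e^{2H}$, we have
$\inner{\bar H-H,e^{2\bar H}-e^{2H}}\geq0$. Hence
$\frac{d}{dt}\norm{\bar H-H}\leq\tO(s)g$. It remains to recall that $H(0)=\tO(s)$
and $\int g=\tO(1)$.
\end{proof}

Let $\sigma(t)$ solve $\dot\sigma=-\sigma^2-\sigma^3$ with $\sigma(0)=1$, and let
$\rho=(1+1/\sigma)/2$. Then $\dot\rho=\sigma\rho$, $\sigma\leq1/\rho$ and
$1+t/2\leq\rho\leq1+t$. Since $R_{pp}\geq-1-\sigma_p$, comparison in
\eqref{eq:ode} gives
\begin{equation}\label{eq:smin}
\sigma_{\min}(W)~\geq~(1-\tO(s))\,\sigma~.
\end{equation}
The errors in \eqref{eq:ode} can be larger than $\varphi(0)$. The following lemma
uses the finer \eqref{eq:comm} to carry $\varphi$ above their level.

\begin{lemma}\label{lem:phase1}
Let $u_1=\Lambda^{C_1}$, where $C_1$ is any universal constant. On the event of
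\lemref{lem:init}, we have $\varphi(u_1)\geq s\rho(u_1)/(2\Lambda^3)$.
\end{lemma}
\begin{proof}
In this proof only, $\tO(\cdot)$ may depend on $C_1$. Fix a time $t\leq u_1$ with
$0<\varphi(t)\leq s\rho(t)$. It suffices to show that
$\dot\varphi=\sigma\varphi+\tO(s^{3/2})$ at every such time, because then
$\varphi/\rho$ loses at most $\tO(s^{3/2})$ while it is below $s$.

Let $\bv$ be a complex unit eigenvector of $U(t)$ with eigenvalue
$e^{\mathrm{i}(\pi-\varphi)}$. We first show that it is nearly an eigenvector of
$P(t)$. Keep $\bv$ fixed, and let $\bx(u)=(I+U(u))\bv$ for $u\leq t$. By
\lemref{lem:normal}, $m\circ K=\int_0^1P^{1-a}KP^ada=PK+\tO(s)$. Therefore
\[
\dot\bx~=~U\Omega\bv~=~\tfrac12P^{1/2}(I-U)P^{1/2}\bx+\tO(s)~.
\]
Since $\sym(I-U)\succeq0$, we get $\frac{d}{du}\norm{\bx}\geq-\tO(s)$. As
$\bx(t)=\tO(s)$, it follows that $\bx(u)=\tO(s)$ for all $u\leq t$. Now let
$\by=(H-(\log\sigma)I)\bv$. By \eqref{eq:ode} and \lemref{lem:normal},
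\[
\dot\by~=~-\left(P+P^2-(\sigma+\sigma^2)I\right)\bv+\tO(s)~.
\]
Expanding $\bv$ in the eigenbasis of $P$ shows that the main term has nonpositive
inner product with $\by$. So $\by(t)=\tO(s)$. Thus, at time $t$,
\[
P^a\bv=\sigma^a\bv+\tO(s)~,\qquad K\bv=-\mathrm{i}\sin\varphi\cdot\bv=\tO(s)~,
\]
and both $G_a\bv$ and $G_a^\top\bv$ equal $-\sigma(1+\sigma)\bv+\tO(s)$.

By first-order perturbation theory, $-\mathrm{i}\dot\varphi=\bv^*\Omega\bv$. Write
$\Omega=m\circ K+\Omega'$. The main part contributes
\[
\int_0^1(P^{1-a}\bv)^*K(P^a\bv)\,da~=~-\mathrm{i}\sigma\varphi+\tO(s^2)~.
\]
By \eqref{eq:polar}, the remainder $\Omega'=\tO(s)$ satisfies
$\Omega'P+P\Omega'=2\skw\int_0^1P^{1-a}E_aP^ada$. Multiply this by $\bv^*$ on the
left and by $\bv$ on the right. Since $E_a=\tO(s)$ and $1/\sigma=\tO(1)$, we get
\[
\bv^*\Omega'\bv~=~\int_0^1\bv^*(\skw E_a)\bv\,da+\tO(s^2)~.
\]
Finally, $\bv^*[G_a,D_a]\bv=\tO(s^2)$, because $\bv$ is nearly a left and a right
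eigenvector of $G_a$ with the same real eigenvalue. Hence
$\bv^*\Omega'\bv=\tO(s^{3/2})$, as required.
\end{proof}

With these lemmas, we can prove the first part of the theorem. Let $V=\sym U$,
and define
\[
\Psi~=~\tr\left((I-V)(I+V)^{-1}\right)~=~\sum\tan^2(\vartheta/2)~,
\]
where the sum is over the eigenvalues $e^{\mathrm{i}\vartheta}$ of $U$. Then
$\dot\Psi=-2\inner{L,\Omega}$, where
\[
L~=~(I+V)^{-2}K~=~2U(I-U)(I+U)^{-3}~.
\]
We have $\norm{(I+U)^{-1}}_2\leq\sqrt{1+\Psi}$. So $L=\tO((1+\Psi)^{3/2})$, and by
\lemref{lem:normal}, $[H,L]=\tO(s(1+\Psi)^2)$ and $[H,K]=\tO(s)$. Also,
\[
\left|m_{pq}-\tfrac12(\sigma_p+\sigma_q)\right|~\leq~
\norm{P}_2(\lambda_p-\lambda_q)^2~.
\]
Hence replacing $m\circ K$ by $\frac12(PK+KP)$ changes its inner product with $L$
by at most $\norm{P}_2\norm{[H,L]}\norm{[H,K]}$. After the replacement, the inner
product is $\tr(P(I-V)(I+V)^{-1})\geq\sigma_{\min}(W)\Psi$. Therefore
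\[
\dot\Psi~\leq~-2\sigma_{\min}(W)\Psi+\tO(s^2)(1+\Psi)^2+\tO(s)g(1+\Psi)^{3/2}~.
\]
Let $\zeta=\Psi^{-1/2}$. Using \eqref{eq:smin}, whenever $\zeta\leq10$ we have
\begin{equation}\label{eq:zeta}
\dot\zeta~\geq~\sigma\zeta-\tO(s^2)/\zeta-\tO(s)(g+\sigma)~.
\end{equation}
The constants here do not depend on $C_1$.

Put $\zeta_0=s/\Lambda^4$. Since $\zeta\geq\varphi/(2\sqrt d)$,
\lemref{lem:phase1} gives $\zeta(u_1)\geq\zeta_0\rho(u_1)$. As long as
$\zeta_0\rho/2\leq\zeta\leq10$, \eqref{eq:zeta} gives
$\frac{d}{dt}(\zeta/\rho)\geq-\tO(s)(\rho^{-2}+g/\rho)$. The integral of this
error from $u_1$ onward is $\tO(s)/u_1$, which is below $\zeta_0/4$ if $C_1$ is
large enough. So $\zeta\geq10$ at some time $u_2\leq40/\zeta_0$. By
\eqref{eq:zeta}, $\zeta$ then stays above $9$ until time $T$, since
$\tO(s^2T+s)<1$.

From time $u_2$ on we thus have $V\succeq0.9I$, and \eqref{eq:ode} gives
$\dot\lambda_p\geq\sigma_p(0.9-\sigma_p)-\tO(s)g$. By \eqref{eq:smin},
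$\sigma_{\min}(W)$ reaches $1/2$ within a further time $\Ocal(1+u_2)$, and it then
stays above $1/3$. By \lemref{lem:dyn}(c), $F$ falls below $1/8$ after another
$\Ocal(\log d)$ time units. All of this happens by time $\tO(1/s)<T$.
\lemref{lem:dyn}(d) now gives the first part, with failure probability at most
$s+\delta/2\leq\delta$.

For the second part, let $Y=-I$ and $x=\norm{I+U}$, so that $x(0)=\tO(s)$. As long
as $x\leq1/\Lambda$, we have $V\preceq-(1-1/\Lambda)I$, and hence
$F=\frac12\norm{P}^2-\inner{P,V}+\frac d2\geq\frac d2$. During this time,
\eqref{eq:ode} gives
\[
\norm{P}_2\leq\frac{1+3/\Lambda}{1+t}~,\qquad
\dot x\leq\norm{\Omega}\leq\norm{P}_2\,x+\tO(s)g~.
\]
So $x\leq\tO(s)(1+t)^{1+3/\Lambda}$, which is $\tO(s)(1+t)$ for $t\leq1/s$.
Therefore $x$ stays below $1/\Lambda$ until time $1/(\Lambda^Cs)$.

\subsection{Proof of \thmref{thm:all}}

We again work on the event of \lemref{lem:noise}. In this subsection, the
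constants in $\Ocal(\cdot)$ and $\Theta(\cdot)$ depend only on $Y$. Fix a
universal $C_2$ such that the perturbations together change $F$ by at most
$(\Lambda^{C_2}-1)s$. For $5\leq n\leq J-4$, we say that the run \emph{stalls at
$n$} if there is a positive $v\in\Vcal$ with $|F-v|\leq\Lambda^{C_2}s$ throughout
$[t_{n-2},t_{n+4}]$. We will describe what a stalled run looks like, and then show
that the perturbation at time $t_n$ makes stalling unlikely.

\subsubsection{A Family of Lyapunov Functions}

For a smooth function $f$, let $\hat f$ be an antiderivative of
$e^\lambda f'(\lambda)$, and define
\[
\Phi_f~=~\inner{B,f(H)}-\tr\hat f(H)~.
\]
Write $f_p=f(\lambda_p)$ and $f_{pq}=(f_p-f_q)/(\lambda_p-\lambda_q)$, with the
derivative used when $\lambda_p=\lambda_q$. Let $S=\sym R$.

\begin{lemma}\label{lem:lyap}
For any variation,
\begin{equation}\label{eq:dphi}
\dot\Phi_f~=~\sum_{p,q}f_{pq}S_{pq}\dot H_{pq}-\sum_{p,q}f_p\Omega_{pq}R_{qp}~.
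\end{equation}
If $\Omega=m\circ K$ and $\dot H=\sym(PR)$, this equals
\[
\frac12\sum_{p,q}\left((\sigma_p+\sigma_q)f_{pq}S_{pq}^2+
(f_p+f_q)m_{pq}K_{pq}^2\right)~.
\]
\end{lemma}
\begin{proof}
The first formula follows from $\dot B=-\Omega B$ and the divided-difference
formula for the derivative of $f(H)$. For the second, substitute
$2\dot H_{pq}=(\sigma_p+\sigma_q)S_{pq}+(\sigma_p-\sigma_q)K_{pq}$ and
$R_{qp}=S_{pq}-K_{pq}$, and symmetrize in $p,q$. The terms in $S_{pq}K_{pq}$
cancel, because $(\sigma_p-\sigma_q)f_{pq}=(f_p-f_q)m_{pq}$.
\end{proof}

So every nonnegative, nondecreasing $f$ gives a monotone quantity for the main
terms of \eqref{eq:ode}. The choice $f(\lambda)=e^\lambda$ recovers the loss. A
related monotone measure of alignment for balanced networks appears in
\citet[Theorem 4]{luo}.

\subsubsection{The Shape of a Plateau}

\begin{lemma}\label{lem:shape}
There is $c\in(0,\frac18]$, depending only on $Y$, with the following property.
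Suppose that the run stalls at $n$. Then there is $r\geq1$ such that throughout
$\Ical=[t_{n-1},t_{n+3}]$, exactly $r$ eigenvalues of $P$ are $\Theta(1/t)$, and
the others are $\Theta(1)$. Let $\Pi$ be the spectral projection of $P$ for the
small eigenvalues, and define
\[
X=P^{-1}/t~,\qquad g_1=\norm{R-\Pi R\Pi}~,\qquad\xi=\sup_a\norm{G_a+\Pi/t}~.
\]
Then $R+X=\tO(s^{2c})$ and $g_1=\tO(\sqrt s)$ on $\Ical$. Moreover,
\[
\int_\Ical\xi\,dt=\tO(s^{2c})~,\qquad
\int_{t_n}^{t_{n+3}/2}g_1^2\,dt=\tO(s^{3/2})~.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: Small and large singular values.} By \lemref{lem:dyn}(c),
$\int g^2=\tO(s)$ over $[t_{n-2},t_{n+4}]$. Between perturbations we have
$\dot W=\Ocal(g)$, and so $|\dot g|=\Ocal(g)$. Hence $g=\tO(\sqrt s)$ on the whole
interval. By \lemref{lem:crit}, $W$ stays within $\tO(\sqrt s)$ of $\Ccal$.
Therefore it stays near one of the finitely many connected components of $\Ccal$.
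The loss on this component is $v$, and the singular values of $W_*$ and of $Y-W_*$
are the same for all $W_*$ in it. Let $y_1,\ldots,y_r$ be the nonzero singular
values of $Y-W_*$. We have $r\geq1$, since $v>0$.

Thus $r$ of the $\sigma_p$ are $\tO(\sqrt s)$, and we call their indices
\emph{small}. The other indices are \emph{large}, and their $\sigma_p$ are within
$\tO(\sqrt s)$ of positive constants. It follows that
$g_1=\Ocal(g)=\tO(\sqrt s)$. The block $R_0$ of $R$ on the small indices has
singular values $y_i+\tO(\sqrt s)$.

\emph{Step 2: The small singular values.} Let $x_p=1/(t\sigma_p)$. By
\lemref{lem:dyn}(c), $x_p=\Ocal(1)$. Take the time-dependent function
$f(\lambda)=\lambda+\log t+c_1$, with the constant $c_1$ chosen so that
$f_p=c_1-\log x_p\geq1$. Then $f_{pq}=1$, and
\[
(f_p+f_q)m_{pq}~\geq~(2+|\lambda_p-\lambda_q|)m_{pq}~\geq~
\max\{\sigma_p,\sigma_q\}~.
\]
The dependence of $f$ on time adds $\tr B/t$ to $\dot\Phi_f$. By \eqref{eq:ode},
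$\frac{d}{dt}\tr X=-(\tr R+\tr X)/t+\tO(s)g$. Furthermore,
\[
\sum_{p,q}\sigma_p(S+X)_{pq}^2~=~\sum_{p,q}\sigma_pS_{pq}^2+\frac{2\tr R+\tr X}{t}~.
\]
Combining these with \lemref{lem:lyap}, we get
\[
\frac{d}{dt}(\Phi_f-\tr X)~\geq~
\frac12\sum_{p,q}\max\{\sigma_p,\sigma_q\}(R+X)_{pq}^2+\frac{\tr P}{t}-\tO(s)g~.
\]
A perturbation changes $\Phi_f-\tr X$ by $\tO(s)$. By Step 1, $\tr P$ is within
$\tO(\sqrt s)$ of a constant $\kappa$, and the large indices contribute a constant
plus $\kappa\log t+\tO(\sqrt s)$ to $\Phi_f-\tr X$. Define
\[
\Phi_0=\sum_{p\text{ small}}\left(R_{pp}(c_1-\log x_p)-x_p\right)~,\qquad
\nu^2=\sum_{p,q\text{ small}}\frac{(R+X)_{pq}^2}{\min\{x_p,x_q\}}~.
\]
We have shown that for $u<u'$ in $[t_{n-2},t_{n+4}]$,
\begin{equation}\label{eq:phi0}
\Phi_0(u')-\Phi_0(u)~\geq~\frac12\int_u^{u'}\nu^2\,\frac{dt}{t}-\tO(\sqrt s)~.
\end{equation}

Every row of $R_0$ has norm at least $\sigma_{\min}(Y)/2$. Considering row $p$
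when $x_p\leq\sigma_{\min}(Y)/4$ shows that
\begin{equation}\label{eq:xmin}
1/x_p=\Ocal(1+\nu^2)\qquad\text{for all small }p~.
\end{equation}
Let $\psi(x)=x\log x-(c_1+1)x$. We claim that
\begin{equation}\label{eq:loj}
\Big|\Phi_0-\sum_{i=1}^r\psi(y_i)\Big|~\leq~\Ocal(\nu^2)+\tO(\sqrt s)~.
\end{equation}
If $\nu$ exceeds a small constant, this follows from \eqref{eq:xmin}. Otherwise,
write $R_0=-\mathrm{diag}(x_p)+\Delta$, where $\Delta=\Ocal(\nu)$. The sum of
$\psi$ over the singular values is a smooth function of an invertible matrix. Its
first-order expansion around $-\mathrm{diag}(x_p)$, evaluated at $R_0$, is
$\sum_p(\psi(x_p)-\psi'(x_p)\Delta_{pp})=\Phi_0$. This proves \eqref{eq:loj}.

Let $A(z)$ be the integral of $\nu^2dt/t$ over $[e^zt_{n-2},e^{-z}t_{n+4}]$. By
\eqref{eq:phi0}, $A(0)=\tO(1)$. By \eqref{eq:phi0} and \eqref{eq:loj},
$A(z)\leq-C_3A'(z)+\tO(\sqrt s)$, where $C_3$ depends only on $Y$. Hence
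$A(z)\leq A(0)e^{-z/C_3}+\tO(\sqrt s)$. Taking $z=\log(1/s)-1$ and using the
Cauchy--Schwarz inequality, we obtain $c\in(0,\frac18]$ with
\[
\int_\Ical\nu^2\,\frac{dt}{t}=\tO(s^{4c})~,\qquad
\int_\Ical\nu\,\frac{dt}{t}=\tO(s^{2c})~.
\]
For small $p,q$, the $(p,q)$ entry of $G_a+\Pi/t$ is
$\sigma_p^{1-a}\sigma_q^a(R+X)_{pq}$. By \eqref{eq:xmin}, it is
$\Ocal((\nu+\nu^2)/t)$. Therefore
\begin{equation}\label{eq:xi}
\xi~=~\Ocal\left((\nu+\nu^2)/t+g_1\right)~.
\end{equation}
Also, $\frac{d}{dt}\log x_p=-(G_0+\Pi/t)_{pp}+\tO(s)g$ for small $p$. So
$\log x_p$ varies by $\tO(s^{2c})$ over $\Ical$, including its jumps. At some time
in $\Ical$ we have $\nu=\tO(s^{2c})$. By \eqref{eq:xmin}, it follows that
$x_p=\Theta(1)$ on all of $\Ical$. This proves the claim about the eigenvalues,
and shows that $g=\Ocal(g_1+1/t)$ on $\Ical$.

\emph{Step 3: The large singular values.} Let $W'=W(I-\Pi)$ and
$\Phi_1=v-\frac12\norm{W'-Y}^2$. Up to a constant, $\Phi_1$ is $\Phi_f$ for a
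function $f$ that equals $e^\lambda$ near the large $\lambda_p$ and $0$ near the
small ones. Only entries with a large index then appear in \eqref{eq:dphi}. For
these entries, $1/f_{pq}$ and $1/m_{pq}$ are positive and $\tO(1)$. So by
\lemref{lem:lyap}, for a universal $C$,
\begin{equation}\label{eq:phi1}
\dot\Phi_1~\geq~2\Lambda^{-C}g_1^2-\tO(s)gg_1~\geq~
\Lambda^{-C}g_1^2-\tO(s^2/t^2)
\end{equation}
between perturbations in $\Ical$. Near our component of $\Ccal$, $\Phi_1$ is a
smooth function of $W$ with gradient $\Ocal(g_1)$. Thus a perturbation changes it
by $\tO(sg_1+s^2)=\tO(s^{3/2})$.

Applying \lemref{lem:crit} to $W'$ gives $W'=W_*+\Delta$, with $W_*$ in the same
component and $\Delta=\Ocal(g_1)$. As $W'$ and $W_*$ have equal rank, the Schur
complement formula shows that the block of $\Delta$ between the right and left
null spaces of $W_*$ is $\Ocal(g_1^2)$. The matrix $Y-W_*$ is supported on that
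block. Hence
\begin{equation}\label{eq:loj1}
|\Phi_1|~=~\Ocal(g_1^2)~.
\end{equation}
Since $\int g=\tO(1)$, each of the intervals $[t_n/2,t_n]$ and
$[t_{n+3}/2,t_{n+3}]$ contains a time with $g=\tO(1/t)$. Integrating
\eqref{eq:phi1} between these two times gives the bound on $\int g_1^2$.

Next, consider an interval in $\Ical$ that has no perturbations and is contained
in some $[u,2u]$. Put $\alpha=s/u$ and
$\chi(x)=\int_0^x(|z|+\alpha^2)^{-1/2}dz$. By \eqref{eq:phi1}, \eqref{eq:loj1} and
$g_1^2/(g_1+\alpha)\geq g_1-\alpha$,
\[
\frac{d}{dt}\chi(\Phi_1)~\geq~\Lambda^{-C-1}g_1-\tO(\alpha)~.
\]
Since $|\chi(\Phi_1)|\leq2\sqrt{|\Phi_1|}=\tO(\sqrt s)$, the integral of $g_1$ over
this interval is $\tO(\sqrt s)$. We can cover $\Ical$ by $\tO(1)$ such intervals.
Together with \eqref{eq:xi}, this gives the bound on $\int\xi$.

\emph{Step 4: The pointwise bound.} By \eqref{eq:ode}, both $\Omega$ and
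$\dot H+\Pi/t$ are $\tO(\xi+sg)$. Recall that $R+X=B-e^H+e^{-H}/t$. Its derivative
is therefore $\tO(\xi+sg+t^{-2})$, and its jumps are $\tO(s)$. So it varies by
$\tO(s^{2c})$ over $\Ical$. It is $\tO(s^{2c})$ at any time with
$\nu=\tO(s^{2c})$, and hence at all times in $\Ical$.
\end{proof}

\subsubsection{Escaping a Plateau}

\begin{lemma}\label{lem:escape}
If $\det Y>0$, then for each $n$, the probability that the event of
\lemref{lem:noise} holds and the run stalls at $n$ is $\Ocal(s^c)$.
\end{lemma}
\begin{proof}
Suppose that the run stalls at $n$. By \lemref{lem:shape}, $B=P-X+\tO(s^{2c})$ on
$\Ical$. The matrix $P-X$ has $r$ negative and $d-r$ positive eigenvalues, all of
magnitude $\Theta(1)$. On the other hand, $\det B=\det Q\det Y>0$, because all
layers are close to $I$. So $r$ is even, and $r\geq2$.

\emph{Step 1: Rotations among the small directions are unstable.} Let
$K_0=\Pi K\Pi$. Up to $\tO(s)g$, the blocks of $\Omega$ and $\dot H$ between small
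and large indices are $\Ocal(g_1)$. The same bound holds for $\dot\Pi$, which has
only these blocks. The corresponding blocks of $B$ and $K$ are $\Ocal(g_1)$. Since
$\dot K=-\skw(\Omega B)$, between perturbations we have
\[
\frac12\frac{d}{dt}\norm{K_0}^2~=~-\inner{K_0,(\Pi\Omega\Pi)(\Pi B\Pi)}
+\tO(g_1^2+s^{3/2}g)\norm{K_0}~.
\]
The key point is that $\Pi[\Pi,D_a]\Pi=0$. Therefore
\[
\Pi[G_a,D_a]\Pi~=~\Pi[G_a+\Pi/t,D_a]\Pi~=~\tO(s\xi)~.
\]
By \eqref{eq:comm} and \eqref{eq:entry}, this gives
$\Pi\Omega\Pi=m\circ K_0+\tO(s\xi+s^{3/2}g)$. Moreover,
$\Pi B\Pi=-\Pi X+\tO(s^{2c})$. For small $p,q$ we have $m_{pq}=\Ocal(1/t)$. We also
have $m_{pq}(x_p+x_q)/2\geq1/t$, because $m_{pq}\geq\sqrt{\sigma_p\sigma_q}$. Hence
\begin{equation}\label{eq:grow}
\frac{d}{dt}\norm{K_0}~\geq~\frac{3\norm{K_0}}{4t}-\tO(s\xi+s^{3/2}g+g_1^2)~.
\end{equation}
In fact, the factor $3/4$ can be replaced by $1-\tO(s^{2c})$, and we use this
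sharper form. By \lemref{lem:shape}, the error in \eqref{eq:grow} integrates to
$\tO(s^{1+2c})$ over $[t_n,t_{n+1})$. Suppose that $\norm{K_0}\geq s^{1+c}$ just
after the perturbation at $t_n$. Since $s^{-\tO(s^{2c})}\leq2$, we would get
$\norm{K_0}\geq s^c/8$ just before $t_{n+1}$. But $K=\skw(R+X)=\tO(s^{2c})$ on
$\Ical$. We conclude that $\norm{K_0}<s^{1+c}$ just after the perturbation at
$t_n$.

Let $\bv_1,\bv_2$ be orthonormal eigenvectors for the two smallest eigenvalues of
$P$, just before this perturbation. Put
$\omega=\bv_1\bv_2^\top-\bv_2\bv_1^\top$. At that moment,
\begin{equation}\label{eq:before}
|\lambda_1-\lambda_2|=\Ocal(1)~,\qquad-(B_{11}+B_{22})=\Theta(1)~.
\end{equation}
The perturbation changes $\Pi$ by $\tO(s)$, and $K=\tO(s^{2c})$. So just after it,
\begin{equation}\label{eq:after}
|\inner{\omega,K}|~\leq~2s^{1+c}~.
\end{equation}

\emph{Step 2: Anti-concentration.} Condition on the run up to the perturbation,
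and assume \eqref{eq:before}. The component of the perturbation along the direction
$(O_j\omega O_j^\top)_{j\leq k}$ adds $zO_j\omega O_j^\top/k$ to layer $j$, where
$z\sim\mathcal{N}(0,s^2/2)$. Condition also on the orthogonal component, which is
independent of $z$.

Suppose that the bounds of \lemref{lem:noise} hold just after the perturbation for
some value of $z$ in $[-\Lambda s,\Lambda s]$. Varying $z$ in this interval changes
each layer by $\tO(s/k)$, which preserves \eqref{eq:layers}. So the estimates of
\lemref{lem:dyn}(a) hold on the whole interval, with the same $O_j$. In particular,
$Q$ and $H$ are within $\tO(s)$ of their values before the perturbation.

Differentiate with respect to $z$. The inner matrix in \eqref{eq:var} is
$\omega+\tO(s)$. By \eqref{eq:polar} and \eqref{eq:entry},
\[
\Omega=\tau(\mathrm{ad}_H)\,\omega+\tO(s)~,\qquad\text{where }
\tau(x)=\frac{\tanh(x/2)}{x/2}\text{ and }\mathrm{ad}_H=[H,\cdot\,]~.
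\]
The function $\tau$ is Lipschitz, so it is also Lipschitz on self-adjoint
operators in the Frobenius norm. We may therefore replace $H$ by its value before
the perturbation. As $\tau$ is even, this gives
$\Omega=\tau(\lambda_1-\lambda_2)\omega+\tO(s)$. Hence
\[
\frac{d}{dz}\inner{\omega,K}~=~-\inner{\omega,\Omega B}~=~
-\tau(\lambda_1-\lambda_2)(B_{11}+B_{22})+\tO(s)~.
\]
By \eqref{eq:before}, this is at least a positive constant. So the values of $z$ in
$[-\Lambda s,\Lambda s]$ that satisfy \eqref{eq:after} lie in an interval of length
$\Ocal(s^{1+c})$, which has probability $\Ocal(s^c)$. Finally,
$\Pr(|z|>\Lambda s)\leq s$.
\end{proof}

\subsubsection{Completing the Proof}

By \lemref{lem:noise}, \lemref{lem:escape} and a union bound, with probability
$1-\Ocal(s^c)$ the conclusions of \lemref{lem:dyn} hold and the run does not stall
at any $n$. Consider such a run.

For $2\leq i<J$, the interval $[t_i,t_{i+1}]$ is much longer than $\tO(1/s)$. By
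\lemref{lem:dyn}(c), it contains a time at which $F$ is within $s$ of some
$v_i\in\Vcal$. Since $F$ can increase by only $\tO(s)$ in total, the sequence $v_i$
is nonincreasing. If $v_i=v_{i+7}>0$, then the run stalls at $i+3$. So the sequence
$v_2,v_9,v_{16},\ldots$ strictly decreases until it reaches $0$. As
$|\Vcal|\leq2^d$, it does so at an index smaller than $J$.

It follows that $F=\tO(s)$ just after the last perturbation. \lemref{lem:dyn}(d)
then gives the bound in \thmref{thm:all}. Decreasing $c$ and $s_0$ absorbs the
constant in the failure probability.

\end{document}
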